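# POLYNOMIALLY MANY PROJECTIONS SUFFICE FOR ROBUST ESTIMATION OF SUB-GAUSSIAN DISPERSION MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projection pursuit estimators of dispersion owe their robustness to a search over all directions. This paper asks how many projections are really needed. The data follow the gross error model in $R^p$, with known location and with eigenvalues between $e^{-O(p)}$ and $e^{O(p)}$. Each observation is seen only through one linear projection, chosen in the light of the earlier ones.

Suppose that the uncontaminated law is normal, or belongs to another known sub-Gaussian elliptic family with bounded marginal density, and that the contamination $\varepsilon$ is below a small constant. Then $(p/\varepsilon)^{O(1)}$ projections determine the dispersion in every direction with relative error $O(\varepsilon)$. For any fixed $\varepsilon<1/2$ and any known elliptic family with a fixed continuous marginal, $p^{O(\log p)}$ projections give a bias bounded independently of $p$. At the normal law, the bias of the eigenvalues then comes arbitrarily close to the minimax value. Only projections are counted; the rule for choosing them is not shown to be computationally efficient.

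In contrast, at the normal law a bounded bias requires $\exp(cp^{1/3})$ projections if the directions are fixed in advance, and $\exp(cp)$ if only the median scale of each projection is recorded.

## 1. Introduction

The classical affinely equivariant M-estimators of a dispersion matrix tolerate only about a fraction $1/p$ of outliers (see [12]). Li and Chen [11] removed this dependence on the dimension by maximizing or minimizing a robust scale of one-dimensional projections. Later estimators built on projections have even a bias which does not grow with $p$ (see [4] and [13]).

All these methods take an extremum over the whole sphere. The usual discretization needs exponentially many directions (see [7]), and random directions can be a poor substitute (see [2]). Without contamination, $p(p+1)/2$ directions determine an elliptic law (see [8]), and the matrix element method of [9] uses about $p^2$. The polynomial time estimators of [6] and [14] avoid the sphere, but they inspect complete observation vectors. To our knowledge, no method based on subexponentially many one-dimensional projections was known to estimate a dispersion matrix with a bias independent of $p$. This paper gives one.

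Let $p\ge3$, and let $X_1,X_2,\dots$ be independent with law

$$F=(1-\varepsilon)P+\varepsilon H, \tag{1.1}$$

where $\varepsilon$ is known and $H$ is arbitrary. As in [11], the location is taken to be $0$. A LOOK consists of choosing a vector $a_t$ and observing the single number $a_t^TX_t$. A PURSUIT is a sequence of looks in which $a_t$ may depend on the earlier results and on auxiliary randomization. Thus the number of looks bounds both the number of directions and the sample size.

Errors are measured by

$$d(\Sigma,\Sigma')=\max_{a\ne0}\left|\log\frac{a^T\Sigma a}{a^T\Sigma'a}\right| . \tag{1.2}$$

In the positive results, all dispersion matrices have eigenvalues in $[e^{-\bar p},e^{\bar p}]$, for a known integer $\bar p\ge p+1$. The reader may think of $\bar p=p+1$.

Write $Pf=\int f\,dP$, $\Sigma_P=\int xx^TdP$ and $\sigma_P(a)^2=a^T\Sigma_Pa$. For $K\ge1$, let $\mathcal P_K$ consist of the laws $P$ for which $\Sigma_P$ has eigenvalues in the above range and, whenever $\sigma_P(a)=1$,

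$$a^TX\text{ has a density bounded by }K,\qquad P(|a^TX|>t)\le2e^{-t^2/K^2}\quad(t>0). \tag{1.3}$$

Normal laws satisfy (1.3) with $K=2$.

Section 2 constructs a statistic which imitates a projection not yet seen, and describes the pursuit. Section 3 shows that, for small $\varepsilon$, polynomially many looks give error $O(\sqrt\varepsilon)$ on $\mathcal P_K$, and error $O(\varepsilon)$ on a known elliptic family in $\mathcal P_K$. Section 4 treats every $\varepsilon<1/2$, and heavy-tailed elliptic families, with $\bar p^{\,O(\log\bar p)}$ looks. Section 5 gives lower bounds for fixed directions, for the Frobenius norm, and for searches which record only the median scale or Huber's scale. Section 6 contains some comments.

## 2. Further Study of One-Dimensional Projections

We use three classical facts about polynomials on $[-b,b]$ (see [5]).

- An $L$-Lipschitz function is within $CLb/k$ of a polynomial of degree at most $k$, with $C$ absolute (Jackson).
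- A polynomial of degree at most $k$ which is bounded by $1$ on the interval has derivative bounded by $k^2/b$ there (Markov).
- The same polynomial is bounded by $(2|s|/b)^k$ for $|s|\ge b$ (Chebyshev).

For a real function $f(x)=\sum_lc_le^{ia_l^Tx}$, with countably many distinct frequencies, put $\|f\|_*=\sum_l|c_l|$. This norm is submultiplicative.

LEMMA 2.1. Let $0<\beta<1/2$.

(1) If $\|f\|_*\le B$ and $0<\tau\le B$, then $O(B^2\tau^{-2}\log(1/\beta))$ looks estimate $Ff$ within $\tau$, with probability at least $1-\beta$.

(2) Assume that $P\in\mathcal P_K$ and $\varepsilon\le\frac12-2\gamma$, where $\gamma>0$. Put $c_0=2K/\gamma$. For any $u\ne0$, $O(\gamma^{-2}\log(1/\beta))$ looks yield a multiple $w$ of $u$ such that, with probability at least $1-\beta$,

$$c_0^{-1}\le\sigma_P(w)\le c_0 . \tag{2.1}$$

*Proof.* (1) We sample frequencies, as in [1]. Draw $l$ with probability $|c_l|/\|f\|_*$, look along $a_l$, and record the real part of $\|f\|_*\,c_l|c_l|^{-1}e^{ia_l^TX}$. This is unbiased and bounded by $B$, so Hoeffding's inequality applies.

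(2) Let $M$ be the sample median of $|u^TX|$. With probability at least $1-\beta$, both $\{|u^TX|\le M\}$ and $\{|u^TX|\ge M\}$ have $F$-probability at least $\frac12-\gamma$. Hence both have $P$-probability at least $\gamma$. The density bound and Chebyshev's inequality give $\sqrt\gamma\le\sigma_P(u)/M\le2K/\gamma$. Round $M$ up to a power of $2$ and take $w=u/M$. ∎

The orthogonal projection onto a subspace fixes that subspace and has norm one. We need a lower triangular matrix which nearly does the same and has a small diagonal.

LEMMA 2.2. Let $V$ be a subspace of $R^m$, $0<\kappa<1$ and $0\le r<1$. There is a lower triangular matrix $\Psi$ such that

(1) $\|\Psi\|\le2/(1+r)$;

(2) $|y-\Psi y|\le\kappa|y|$ for $y\in V$;

(3) $0\le\Psi_{jj}\le1$ and $\sum_j\Psi_{jj}\le(\dim V)\log(1/\kappa)/(1-r)$.

*Proof.* Let $\Pi$ be the orthogonal projection onto $V$. Cholesky factorization, with the indices in reverse order, gives

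$$I-(1-\kappa^2)\Pi=U^TU,$$

where $U$ is lower triangular with positive diagonal. Then $\|U\|\le1$, $|Uy|=\kappa|y|$ on $V$, and $\prod_jU_{jj}=\kapp^{\dim V}$. Put

$$\Psi=(I-U)(I-rU)^{-1}.$$

For every $z$,

$$4|z-rUz|^2-(1+r)^2|z-Uz|^2=(1-r)^2|z+Uz|^2+2(1-r^2)(|z|^2-|Uz|^2)\ge0,$$

which is (1). Next, $I-\Psi=(1-r)(I-rU)^{-1}U$ and $\|(1-r)(I-rU)^{-1}\|\le1$, which gives (2). Finally,

$$0\le\Psi_{jj}=\frac{1-U_{jj}}{1-rU_{jj}}\le\min\left\{1,\frac{\log(1/U_{jj})}{1-r}\right\},$$

and (3) follows. ∎

The matrix $U$ is a regularized form of the recursive residuals of [3].

Now fix vectors $w_1,\dots,w_m\in R^p$, a polynomial $q$ of degree at most $k$, and $T\ge1$. Let $\omega$ be the triangular wave of period $4T$ which equals $s$ on $[-T,T]$ and satisfies $\omega(2T-s)=\omega(s)$. Put

$$h_i(x)=q(\omega(w_i^Tx)). \tag{2.2}$$

Let $V$ consist of the vectors $(\pi(w_1),\dots,\pi(w_m))$, where $\pi$ is a polynomial on $R^p$ of degree at most $k$. Then $\dim V\le\bar p^{\,k}$. With $\Psi$ from Lemma 2.2, define the SURROGATE

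$$g_j(x)=\sum_{i<j}\Psi_{ji}h_i(x). \tag{2.3}$$

Its coefficients have absolute sum at most $2\sqrt m$. Also put

$$E_j=\{x:\ |w_i^Tx|\le T\text{ for }i<j,\quad|w_i^Tx|\le e^{\bar p}T\text{ for }j\le i\le m\}.$$

LEMMA 2.3.

(1) At every $x$, and for every $J\le m$,

$$\Big(\sum_{j\le J}g_j^2\Big)^{1/2}\le\frac2{1+r}\Big(\sum_{j\le J}h_j^2\Big)^{1/2}+\Big(\sum_{j\le J}\Psi_{jj}^2h_j^2\Big)^{1/2}.$$

(2) For $x\in E_j$,

$$|g_j(x)-(1-\Psi_{jj})q(w_j^Tx)|\le\kappa\sqrt m\max_{|s|\le e^{\bar p}T}|q(s)|.$$

(3) Assume that $P,Q\in\mathcal P_K$, that every $w_i$ satisfies (2.1), and that $\sigma_Q(w_i)\le c_0$ for $i<j$. Then

$$Q(E_j^c)\le2m\exp\{-T^2/(Kc_0)^2\}.$$

*Proof.* For (1), apply $\Psi$ to $(h_1,\dots,h_J,0,\dots,0)$. The first $J$ coordinates of the result are $g_j+\Psi_{jj}h_j$.

For (2), the vector $y=(q(w_i^Tx))_i$ lies in $V$. On $E_j$ we have $(\Psi y)_j=g_j(x)+\Psi_{jj}y_j$, so Lemma 2.2 (2) applies.

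For (3), use (1.3) and the inequality $\sigma_Q\le e^{\bar p}\sigma_P$. ∎

In words, $g_j$ involves only the earlier directions, yet on uncontaminated data it behaves like a polynomial in the new one. On an outlier, wherever it lies, the surrogates are bounded in mean square.

The pursuit can now be described. Let $\mathcal M\subset\mathcal P_K$ be a known class containing $P$. Stage $j$ starts with $w_1,\dots,w_{j-1}$ and has three parts.

(a) Estimate $Ff$ within $\tau$, for each $f$ in a finite list $\mathcal T_j$ determined by these vectors.

(b) Let $\mathcal A_j$ consist of the $Q\in\mathcal M$ such that $\sigma_Q(w_i)\le c_0$ for $i<j$, and such that some law $F'=(1-\varepsilon)Q+\varepsilon H'$ reproduces all the estimates in (a) within $\tau$.

(c) If $\mathcal A_j$ is small enough, stop. Otherwise choose a direction in which two of its members disagree, and rescale it by Lemma 2.1 (2) to obtain $w_j$.

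The estimates may be taken rational, so the choices raise no question of measurability. We cap the number of stages, use fresh observations for each estimate, and choose $\beta$ so that all estimates succeed together with probability at least $0.99$. The proofs below take place on that event. There $P\in\mathcal A_j$, and every $F'$ in (b) satisfies

$$|F'f-Ff|\le2\tau\qquad(f\in\mathcal T_j). \tag{2.4}$$

The matrix $\Psi$ depends on later directions, but it appears only in the analysis. Bounding the number of stages by a dimension and a determinant is an idea familiar from sequential design (see [15]).

## 3. Bias with Polynomially Many Projections

THEOREM 3.1. For every $K$ there are $\varepsilon_0>0$ and $C$ with the following property. If $0<\varepsilon\le\varepsilon_0$, then a pursuit of at most $(\bar p/\varepsilon)^C$ looks gives an estimate $\hat\Sigma$ which satisfies, for every $H$ and with probability at least $0.99$,

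(1) $d(\hat\Sigma,\Sigma_P)\le C\sqrt\varepsilon$, if $P$ is only known to lie in $\mathcal P_K$;

(2) $d(\hat\Sigma,\Sigma_P)\le C\varepsilon$, if $P\in\mathcal P_K$ is known to be the law of $\Sigma_P^{1/2}Y$, where $Y$ has a given spherical law with $EYY^T=I$.

*Proof.* Let $\mathcal M$ be the class in (1) or (2), and take $\gamma=1/8$ in Lemma 2.1. Below, $c$ and $C$ denote positive constants depending only on $K$. Put $\eta=\varepsilon$ in case (1). In case (2), let $\eta\ge\varepsilon_0$ be a small constant, to be fixed at the end. Take $q(s)=s^2$, $r=0$, and

$$m=\lceil C_1\bar p^{\,3}/\varepsilon\rceil,\qquad T^2=20(Kc_0)^2\log m,\qquad\kappa=m^{-2}e^{-2\bar p},\qquad\tau=\frac{\varepsilon}{32m}.$$

If $C_1$ is large, then $T^4\le m$ and $\sum_j\Psi_{jj}\le m/4$. The bound in Lemma 2.3 (2) is then at most $1/m$, and that in Lemma 2.3 (3) is $2m^{-19}$.

*The weights.* Let $n=\lceil\sqrt\eta\,T^2\rceil$. Define the Fejér polynomial $R$, of degree $n-1$, by

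$$R(\sin^2\phi)=\left(\frac{\sin n\phi}{n\sin\phi}\right)^2 .$$

Then $R(0)=1$. On $[0,1]$ we have $0\le R(t)\le\min\{1,1/(n^2t)\}$, and $|R'|\le(n-1)^2$ by Markov's inequality. The roots of $R$ are positive, so its coefficients have absolute sum $R(-1)\le6^n$. Put

$$\Gamma_j(x)=\frac{T^4}m\sum_{i<j}\sin^4\frac{\pi w_i^Tx}{2T},\qquad W_j=R(\Gamma_j/T^4)^2 .$$

As a function of $\Gamma_j$, the weight $W_j$ is $2\eta$-Lipschitz and equals $1$ at $0$. Moreover,

$$0\le W_j\le\min\{1,(\eta\Gamma_j)^{-2}\},\qquad\Gamma_j\le\frac Cm\sum_{i<j}(w_i^Tx)^4. \tag{3.1}$$

*The pursuit.* Let $\mathcal T_j$ consist of the functions $W_jh_i$ and $W_jh_ih_l$ with $i,l<j$. The Fourier series of $s^2$ on $[-T,T]$ gives $\|h_i\|_*=T^2$. Also $\|W_j\|_*\le36^n\le m^C$. By Lemma 2.1, $m$ stages therefore need only $m^C$ looks.

Let $\Delta_j$ be the $d$-diameter of $\{\Sigma_Q:Q\in\mathcal A_j\}$. We stop when $\Delta_j\le C_2\sqrt\varepsilon$ in case (1), or $\Delta_j\le C_2\varepsilon$ in case (2), and report any member of this set. Otherwise we choose a direction in which two members have a log variance ratio of at least $\Delta_j/2$.

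Suppose that $m$ stages pass without stopping. We derive a contradiction in three steps.

*Step 1: a stage at which $H$ is harmless.* Since $|\omega(s)|\le T|\sin(\pi s/2T)|$, Lemma 2.3 (1) gives

$$\sum_{j\le J}g_j^2\le9\sum_{j\le J}h_j^2\le9m(\Gamma_J+1).$$

Fix $x$, and note that $\Gamma_j$ increases with $j$. The indices with $\eta\Gamma_j\le1$ contribute at most $18m/\eta$ to $\sum_jW_jg_j^2$. By (3.1), those with $2^{l-1}<\eta\Gamma_j\le2^l$, $l\ge1$, contribute at most $4^{1-l}\cdot18\cdot2^lm/\eta$. Hence

$$\sum_{j\le m}W_j(x)g_j(x)^2\le90m/\eta\qquad\text{for every }x .$$

At least half of the indices have $\Psi_{jj}\le1/2$. For one such $j$, therefore, $H(W_jg_j^2)\le180/\eta$. Fix this $j$, and write

$$W=W_j,\qquad g=g_j/(1-\Psi_{jj}),\qquad s=w_j^Tx,\qquad\theta=\min\{\Delta_j,1\}.$$

Then

$$H(Wg^2)\le720/\eta,\qquad|g|\le4m,\qquad|g-s^2|\le2/m\ \text{ on }E_j. \tag{3.2}$$

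One of the two laws used to choose $w_j$, say $Q$, satisfies $|\log(Qs^2/Ps^2)|\ge\Delta_j/4$. By (2.1),

$$|Qs^2-Ps^2|\ge c\theta. \tag{3.3}$$

Let $F'=(1-\varepsilon)Q+\varepsilon H'$ be as in (b). The coefficients of $g$ have absolute sum at most $4\sqrt m$, so (2.4) gives

$$|(F'-F)(Wg^l)|\le\varepsilon,\qquad l=1,2. \tag{3.4}$$

*Step 2: comparison of two moments.* By (3.2) and $\eta\ge\varepsilon$, we have $F(Wg^2)\le C$. Since $Wg^2\ge0$, (3.4) yields $Q(Wg^2)\le C$.

By (3.1), $Q(1-W)\le C\eta$. So, for small $\eta$, the event $E_j\cap\{W\ge1/2\}$ has $Q$-probability at least $3/4$. By (1.3), so does the event $\{|s|>\sigma_Q(w_j)/(8K)\}$. On their intersection, $g\ge\sigma_Q(w_j)^2/(64K^2)-1$. It follows that

$$\sigma_Q(w_j)\le C. \tag{3.5}$$

Now (3.2) and Lemma 2.3 (3) show that replacing $Wg^l$ by $Ws^{2l}$ changes its integral under $P$ or $Q$ by at most $C/m\le C\varepsilon$. Put $e_l=(Q-P)(Ws^{2l})$. Then (3.4) becomes

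$$|(1-\varepsilon)e_l+\varepsilon(H'-H)(Wg^l)|\le C\varepsilon,\qquad l=1,2 .$$

The case $l=2$ gives $\varepsilon H'(Wg^2)\le C\varepsilon/\eta+|e_2|$. In the case $l=1$, we apply the Cauchy–Schwarz inequality to $H$ and to $H'$, and obtain

$$|e_1|\le C\big(\varepsilon/\sqrt\eta+\sqrt{\varepsilon|e_2|}\,\big). \tag{3.6}$$

The use of a fourth moment to control a contaminated second moment is as in [6].

*Step 3: conclusion.* In case (1), (3.5) gives $|e_2|\le C$, while (3.1) and (3.3) give $|e_1|\ge c\theta-C\eta$. Since $\eta=\varepsilon$, (3.6) yields $\theta\le C\sqrt\varepsilon$.

In case (2), put $M=(\Sigma_P^{-1/2}\Sigma_Q\Sigma_P^{-1/2})^{1/2}$. Then $X=\Sigma_P^{1/2}Y$ and $X'=\Sigma_P^{1/2}MY$ have laws $P$ and $Q$. For $i\le j$, the variable $w_i^T(X'-X)$ is a projection of $Y$ with standard deviation at most $C\theta$. If $\Delta_j\le1$, this holds because $\|M-I\|\le\Delta_j$. If $\Delta_j>1$, it follows from (2.1), (3.5) and the definition of $\mathcal A_j$.

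The derivative of $T^4\sin^4(\pi t/2T)$ is at most $C|t|^3$ in absolute value. Hence (1.3) and Hölder's inequality give, in $L^2$ norm,

$$\|1-W(X)\|\le C\eta,\qquad\|W(X')-W(X)\|\le C\eta\theta,\qquad\|s(X')^{2l}-s(X)^{2l}\|\le C\theta .$$

Consequently

$$|e_2|\le C\theta,\qquad|e_1-(Qs^2-Ps^2)|\le C\eta\theta .$$

Fix $\eta$ so small that, by (3.3), $|e_1|\ge c\theta/2$. Then (3.6) gives $\theta\le C(\varepsilon+\sqrt{\varepsilon\theta})$, so $\theta\le C\varepsilon$.

In either case, take $C_2$ to be the constant just obtained, and take $\varepsilon_0$ so small that the stopping threshold is below $1$. Then $\Delta_j=\theta$ is at most the threshold. The pursuit would have stopped at stage $j$, which is the contradiction. ∎

## 4. Quantitative Robustness up to One Half

For two laws on $R^p$, put

$$D(Q,Q')=\sup|Q(a^TX\in J)-Q'(a^TX\in J)|,$$

the supremum being over all vectors $a$ and all intervals $J$. Two laws at total variation distance at most $\varepsilon/(1-\varepsilon)$ can give rise to the same $F$ in (1.1), because $(1-\varepsilon)\max(Q,Q')$ then has mass at most one. We show that a pursuit can reduce the uncertainty almost to this level, in all directions at once.

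THEOREM 4.1. For every $K$, $\varepsilon<1/2$ and $\delta>0$, there is a constant $C$ with the following property. If $P\in\mathcal P_K$, then a pursuit of at most $\bar p^{\,C\log\bar p}$ looks produces a set $\mathcal A\subset\mathcal P_K$ such that, for every $H$ and with probability at least $0.99$,

$$P\in\mathcal A,\qquad\sup_{Q,Q'\in\mathcal A}D(Q,Q')\le\frac\varepsilon{1-\varepsilon}+\delta. \tag{4.1}$$

*Proof.* Take $\mathcal M=\mathcal P_K$ and $\gamma=(\frac12-\varepsilon)/2$. We stop when $\mathcal A_j$ has the required diameter. Otherwise we choose a direction which witnesses its failure.

*Step 1: finitely many kinds of disagreement.* There is a finite set $\mathcal G$ of Lipschitz functions $R\to[0,1]$, depending only on $K,\varepsilon,\delta$, with this property. At every stage without stopping, some $f\in\mathcal G$ and $Q_j,Q_j'\in\mathcal A_j$ satisfy

$$Q_jf(w_j^TX)-Q_j'f(w_j^TX)\ge\frac\varepsilon{1-\varepsilon}+\frac\delta2. \tag{4.2}$$

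To see this, let $L$ be a large constant. Suppose first that one of the two witnessing laws has $\sigma(w_j)<1/L$ or $\sigma(w_j)>L$. Compare that law with $P$, which belongs to $\mathcal A_j$. Use the trapezoid equal to $1$ on $[-b,b]$ and to $0$ outside $[-2b,2b]$, with $b=L^{-1/2}$ or $b=L^{1/2}$ respectively. By (1.3) and (2.1), the two integrals differ by at least $1-\delta/2$. This suffices, since failure to stop implies $\varepsilon/(1-\varepsilon)+\delta<1$.

In the remaining case, both projections have density at most $KL$ and variance at most $L^2$. The indicator of the witnessing interval can then be replaced, at a cost of $\delta/2$, by a trapezoid with corners in a fixed finite grid. This proves (4.2). We enlarge $\mathcal G$ so that it is closed under $f\mapsto1-f$.

*Step 2: polynomials.* Let $\eta>0$ be small in terms of $\delta$. Put $T=C_1\log\bar p$, and let $k$ be the least even integer above $C_2T$. Here $C_2$ is large in terms of $\mathcal G$ and $\eta$, and $C_1$ is chosen last.

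For $f\in\mathcal G$, Jackson's theorem gives a polynomial $q_0$ of degree at most $k$ which is within $\eta/3$ of $\sqrt{f+\eta}$ on $[-4T,4T]$. Outside this interval, $|q_0(s)|\le3(|s|/2T)^k$. Thus $q_f=q_0+\eta/3+5(s/2T)^k$ satisfies

$$q_f\ge\sqrt f\ \text{ on }R,\qquad q_f\le\sqrt{f+\eta}+\eta\ \text{ on }[-T,T],\qquad|q_f|\le9e^{k\bar p}\ \text{ on }[-e^{\bar p}T,e^{\bar p}T]. \tag{4.3}$$

By Markov's inequality, $q_f\circ\omega$ has Lipschitz constant at most $3k^2/T$. The Cauchy–Schwarz inequality and Parseval's identity then give $\|q_f\circ\omega\|_*=O(k^2)$.

Take

$$m=\bar p^{\,2k},\qquad r=1-\eta,\qquad\kappa=\frac{\eta}{9\sqrt m\,e^{k\bar p}},\qquad\tau=\frac\eta{8m}.$$

The bound in Lemma 2.3 (2) is at most $\eta$. For large $C_1$ we have $\sum_j\Psi_{jj}\le\eta^2m$. The bound in Lemma 2.3 (3) is also at most $\eta$ for large $C_1$, because $T^2$ is quadratic in $C_1$ while $\log m$ is linear in it.

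Let $\mathcal T_j$ consist of the products $h_ih_l$ with $i,l<j$, formed with $q=q_f$ for each $f\in\mathcal G$. By Lemma 2.1, $m|\mathcal G|$ stages need $\bar p^{\,O(\log\bar p)}$ looks.

*Step 3: the pursuit stops within these stages.* If it does not, then $m$ stages share the same $f$ in (4.2). Keep only these, and number them $1,\dots,m$. Form $h_j,g_j$ from $q_f$, and $h_j',g_j'$ from $q_{1-f}$, with the same $\Psi$.

By (4.3), $h_j^2+h_j'^2\le1+8\eta$ everywhere. Therefore Lemma 2.3 (1) gives

$$\frac1m\sum_j\big(g_j(x)^2+g_j'(x)^2\big)\le1+O(\eta)\qquad\text{for every }x, \tag{4.4}$$

with an absolute implied constant.

On $E_j$, Lemma 2.3 (2) and (4.3) give $g_j\ge\sqrt{f(w_j^Tx)}-\Psi_{jj}-\eta$. Hence $g_j^2\ge f(w_j^Tx)-2\Psi_{jj}-2\eta$ there. Since $g_j^2\ge0$, we may discard the contamination $H'$ in (2.4), and obtain

$$Fg_j^2\ge(1-\varepsilon)Q_jg_j^2-\eta\ge(1-\varepsilon)Q_jf(w_j^TX)-2\Psi_{jj}-4\eta .$$

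The same holds for $g_j'$, with $Q_j'$ and $1-f$. Add the two inequalities, average over $j$, and use (4.2). The integral under $F$ of the left side of (4.4) is then at least

$$(1-\varepsilon)\Big(1+\frac\varepsilon{1-\varepsilon}+\frac\delta2\Big)-O(\eta)=1+\frac{(1-\varepsilon)\delta}2-O(\eta).$$

For small $\eta$ this contradicts (4.4). ∎

For elliptic laws the tail condition can be removed. Let $Y$ have a known spherical law with continuous marginal $G$. Let $P_\Sigma$ be the law of $\Sigma^{1/2}Y$, and let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of the pseudo-covariance matrix $\Sigma$. Put

$$\phi_G(b)=\sup_{t>0}\Pr(t<|Y_1|\le bt),\qquad b\ge1 .$$

This tends to $1$ as $b\to\infty$.

THEOREM 4.2. Assume that $P=P_\Sigma$, $\varepsilon<1/2$ and $\phi_G(b)>\varepsilon/(1-\varepsilon)$. There is a constant $C=C(G,\varepsilon,b)$ such that a pursuit of at most $\bar p^{\,C\log\bar p}$ looks gives estimates satisfying, for every $H$ and with probability at least $0.99$,

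$$d(\hat\Sigma,\Sigma)\le2\log b,\qquad|\log(\hat\lambda_i/\lambda_i)|\le\log b\quad(1\le i\le p).$$

*Proof.* Write $Y=\rho\Theta$, where $\Theta$ is uniform on the sphere of radius $\sqrt p$ and independent of $\rho$. The coordinate $\Theta_1$ has variance $1$, density at most $0.4$, and tails bounded by $2e^{-t^2/2}$. Thus $\Pr(\frac12\le|\Theta_1|\le2)\ge\frac13$. Given $\eta>0$, it follows that

$$\Pr(\rho\notin[1/L,L])\le3\Pr(|Y_1|\notin[2/L,L/2])\le\eta$$

for some $L=L(G,\eta)$.

Let $\tilde P_\Sigma$ be $P_\Sigma$ conditioned on $\rho\in[1/L,L]$. It belongs to $\mathcal P_{2L^2}$, once $\bar p$ is increased by $\lceil2\log L\rceil$. Also $F\ge(1-\varepsilon-\eta)\tilde P_\Sigma$. Apply Theorem 4.1 with contamination $\varepsilon+\eta$ and $\delta=\eta$, and retain the matrices $\Sigma'$ with $\tilde P_{\Sigma'}\in\mathcal A$. The true $\Sigma$ is among them. For small $\eta$, any two of them satisfy

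$$D(P_{\Sigma'},P_{\Sigma''})\le\frac{\varepsilon+\eta}{1-\varepsilon-\eta}+3\eta<\phi_G(b).$$

If their scales differed by a factor $b$ or more in some direction, symmetric intervals would give $D\ge\phi_G(b)$. Hence $d(\Sigma',\Sigma'')\le2\log b$, and any retained matrix will serve as $\hat\Sigma$.

By the Courant–Fischer theorem, the $i$th eigenvalues of the retained matrices lie within a factor $b^2$ of one another. Take $\hat\lambda_i$ to be the geometric midpoint of their range. ∎

At the normal law the eigenvalue bound cannot be improved. There $\phi_G(b)$ is the total variation distance between $N(0,I)$ and $N(0,\mathrm{diag}(b^2,1,\dots,1))$. If it is at most $\varepsilon/(1-\varepsilon)$, a single $F$ arises from both laws. No estimator can then guarantee $|\log(\hat\lambda_1/\lambda_1)|<\log b$, even from complete knowledge of $F$. Since $\phi_G(b)\le\log b$, the same example shows that the order $\varepsilon$ in Theorem 3.1 (2) is optimal.

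## 5. Limits of Projection Methods

The pursuit adapts its directions, and it uses more of each projection than its scale. This section examines what happens without these features, and what happens in a stronger norm. Write $F^a$ for the law of $a^TX$. We use the standard bound

$$\Pr(|a^Tv|>t)\le2e^{-pt^2/2} \tag{5.1}$$

for a unit vector $a$ and a uniformly distributed unit vector $v$.

The next lemma uses the duality between polynomial approximation and moment matching, as in [10].

LEMMA 5.1. Let $B$ be nonnegative definite, let $0<\varepsilon<1/2$, and let $L\ge1$ be an integer. Put $\theta=\varepsilon/L^2$. There are laws $F_0,F_1$ of the form (1.1), with $P=N(0,I)$ and $P=N(0,I+\theta B)$ respectively, such that $F_0^a$ and $F_1^a$ are within $2^{-L}$ in total variation whenever $|a|=1$ and $a^TBa\le1/2$.

*Proof.* For polynomials $q$ of degree at most $L$, Markov's inequality gives $|q(\theta)-q(0)|\le2\varepsilon\max_{[0,1]}|q|$. By the Hahn–Banach theorem, $q(\theta)-q(0)=\int q\,d\nu$ for a signed measure $\nu$ on $[0,1]$ of norm at most $2\varepsilon$. Its positive and negative parts have equal mass, at most $\varepsilon$.

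Complete $(1-\varepsilon)(\delta_0+\nu_+)$ and $(1-\varepsilon)(\delta_\theta+\nu_-)$ to probability measures $\mu_0$ and $\mu_1$ by adding the same mass at $0$. Their first $L$ moments agree. Put

$$F_i=\int N(0,I+yB)\,\mu_i(dy).$$

Let $u=a^TBa$. In the orthonormal Hermite basis, the density of $N(0,1+yu)$ relative to $N(0,1)$ has coefficient $(yu)^l\sqrt{(2l)!}/(2^ll!)$ in degree $2l$, and none in odd degrees. This coefficient lies in $[0,2^{-l}]$. The terms with $l\le L$ cancel in $F_0^a-F_1^a$. So the difference of the relative densities has $L^2$ norm at most $(\sum_{l>L}4^{-l})^{1/2}\le2^{-L}$. ∎

THEOREM 5.1. Let $0<\varepsilon<1/2$. Consider any estimator based on $N\ge2$ looks, and put $L=\lceil\log_2(10N)\rceil$. Each of the following holds with probability at least $0.4$, for some $F$ in (1.1) with $P=N(0,\Sigma)$.

(1) If the directions are chosen independently of the data, then

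$$d(\hat\Sigma,\Sigma)\ge\frac12\log\Big(1+\frac{\varepsilon p}{8L^3}\Big).$$

(2) However the directions are chosen, $\|\hat\Sigma-\Sigma\|_{\rm Frobenius}\ge\varepsilon\sqrt p/(6L^2)$, where $I\le\Sigma\le2I$.

*Proof.* We may take the directions to be unit vectors.

(1) By (5.1) and Fubini's theorem, there is a unit vector $v$ such that $(a_t^Tv)^2\le4L/p$ for all $t$, with probability at least $0.99$. Apply Lemma 5.1 with $B=pvv^T/(8L)$. The two laws of the observed sequence are within $0.01+N2^{-L}\le0.11$ in total variation. The two dispersion matrices are at distance $\log(1+\varepsilon p/(8L^3))$, and the triangle inequality finishes the proof.

(2) Let $B$ be one half of an orthogonal projection of rank $\lceil p/2\rceil$. Now Lemma 5.1 applies to every direction. Coupling the looks one at a time, we find that the two observed sequences are within $0.1$ in total variation. The matrices are at Frobenius distance at least $\theta\sqrt{p/8}$. ∎

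Thus, for fixed $\varepsilon$, a bounded bias with directions fixed in advance needs $\exp(cp^{1/3})$ looks.

We turn to searches which, like the definitions in [11], use only the values of a robust scale $S(F^a)$. Hiding a signal inside a small spherical cap is a familiar device for noisy optimization (see [16]). Here it must be done by an actual contaminating distribution.

THEOREM 5.2. Consider a possibly randomized search which receives the exact values of $S(F^a)$ at $N$ adaptively chosen unit vectors, and nothing else. In each of the following cases there are a unit vector $v$ and laws $F_0,F_v$ of the form (1.1), with $P=N(0,I)$ and $P=N(0,I-\theta vv^T)$, for which the search receives identical answers with probability at least $1-2Ne^{-u_0p/2}$.

(1) $S$ is the median of $|a^TX|$, $0<\varepsilon<1/2$, $0<\theta\le1$ and $u_0=\varepsilon$.

(2) $S$ is Huber's scale, defined by $E\min\{(a^TX)^2/S^2,k_0^2\}=E\min\{Z^2,k_0^2\}$ with $Z$ standard normal. Here $0<\varepsilon\le c$ and $\theta=u_0=c\sqrt\varepsilon$, where $c>0$ depends only on $k_0$.

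*Proof.* We construct a spherical $F_0$, with constant scale $s$, and for each $v$ a law $F_v$ with $S(F_v^a)=s$ whenever $u=(a^Tv)^2\le u_0$. The theorem then follows by applying (5.1) to the directions which the search visits under $F_0$.

(1) Let $F_0=(1-\varepsilon)N(0,I)+\varepsilon\delta_0$, and put

$$e(u)=\Pr\big(s<|Z|\le s/\sqrt{1-\theta u}\big).$$

This function is continuous and increasing, with $e(0)=0$. The density of $\log|Z|$ is at most $1/2$, so $e(u)\le u$ for $u\le1/2$. Hence there is a random variable $\xi\ge0$ such that

$$\Pr(\xi>s/\sqrt u)=(1-\varepsilon)e(u)/\varepsilon,\qquad0<u\le\varepsilon .$$

Let $H$ be the law of $\xi v$. The mass which the normal part gains in $[-s,s]$ is exactly the mass which $H$ loses there. So the median is still $s$.

(2) Let $F_0=(1-\frac\varepsilon2)N(0,I)+\frac\varepsilon2\delta_0$. For small $\varepsilon$ we have $\frac12\le s\le1$. Put

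$$\chi(t)=\min\{t^2/s^2,k_0^2\},\qquad A(y)=E\chi(\sqrt y\,Z),\qquad B(u)=E\chi(\sqrt{1-u}\,Z+\sqrt u).$$

Direct differentiation gives $A'>0$ and $A''<0$. By Mehler's formula, $B$ is a convergent power series near $0$, and

$$B(u)=A(1)-\tfrac13A''(1)u^2+\cdots.$$

So $B'(0)=0$, and $B''$ is bounded below by a positive constant near $0$, uniformly in $s$. Define

$$\psi(u)=\frac{2(1-\varepsilon)}\varepsilon\{A(1)-A(1-\theta u)\}-\{B(u)-A(1)\}.$$

On $[0,u_0]$, the first term has first derivative of exact order $c/\sqrt\varepsilon$, second derivative $O(c^2)$, and size $O(c^2)$. For small $c$, therefore, $\psi$ is increasing and concave there, with $\psi(0)=0$ and $\psi\le k_0^2$.

Such a function can be written as $\int\min\{u,y\}\,\mu(dy)$, with $\mu\ge0$ and $\int y\,d\mu=\psi(u_0)\le k_0^2$. Give $\xi$ the value $sk_0/\sqrt y$ with probability $y\,\mu(dy)/k_0^2$, and the value $0$ otherwise. Then $\psi(u)=E\chi(\xi\sqrt u)$.

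Let $H$ be the equal mixture of $N(v,I-vv^T)$ and the law of $\xi v$. For $u\le u_0$,

$$\int\chi(a^Tx)\,dF_v=(1-\varepsilon)A(1-\theta u)+\frac\varepsilon2B(u)+\frac\varepsilon2\psi(u)=\Big(1-\frac\varepsilon2\Big)A(1)=\int\chi(a^Tx)\,dF_0 .$$

The normal component makes the scale equation strictly monotone, so $S(F_v^a)=s$. ∎

## 6. Some Comments

(1) A bound on $d(\hat\Sigma,\Sigma)$ controls all principal components together. In Theorem 3.1 (2), every eigenvalue has relative error $O(\varepsilon)$. By the Davis–Kahan theorem, each leading eigenspace is recovered up to an angle $O(\varepsilon\lambda_1/(\lambda_i-\lambda_{i+1}))$.

(2) Theorem 4.1 is a form of the Cramér–Wold theorem for contaminated laws, and it does not require ellipticity. It estimates the probability under $P$ of every halfspace, although almost no direction has been examined. It therefore applies to projection quantiles and to Tukey depth as well.

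(3) Li and Chen suggest their minimizing procedure for detecting linear degeneracy. Taking $\theta=1$ in Theorem 5.2 (1) shows that, with the median scale, no search over scale values can do this in fewer than about $e^{\varepsilon p/2}$ steps. With Huber's scale, exponentially many steps are needed to improve on bias of order $\sqrt\varepsilon$.

The pursuit escapes these bounds by using the fact that one nonnegative measure $H$ must account for all the projections at once. Algorithms which inspect complete observations, for instance to use them as trial directions, lie outside the scope of Section 5.

(4) The pursuit is not claimed to be equivariant, and the exponents have not been optimized. Two questions remain open. We do not know whether polynomially many looks suffice for every fixed $\varepsilon<1/2$. Nor do we know whether part (c) of the pursuit, a nonconvex optimization, can be replaced by a rule computable in polynomial time.
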